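\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\Co}{\mathfrak{C}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\trip}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Compositional Sparsity and Parametric Transport Equations:\\ A Short Proof by Euler's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dahmen proved that the characteristics of a parametric transport equation inherit compositional dimension-sparsity from the convection field, so that deep neural networks approximate them without the Curse of Dimensionality. His proof concatenates discretized fixed-point iterations on short time slabs. We show that a single pass of the explicit Euler scheme suffices. One error recursion and one Lipschitz estimate give the theorem in its compositional, neural and affine-parametric forms, including the stability bounds and the explicit dependence on the time horizon and on the field. The argument applies to every growth function and saves logarithmic factors. Run backward in time, the same scheme approximates the solution of the equation.
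\end{abstract}

\section{What this is about}\label{sec:1}

{\bf Background:} The solution of a transport equation with uncertain data is a function of time, of $m$ spatial variables, and of a large number $d_y$ of parameters. Approximation rates derived from smoothness alone, such as those of Laakmann and Petersen \cite{LP} for deep neural networks (DNNs), deteriorate as $d_y$ grows. Dahmen \cite{D} replaced smoothness by approximability through \emph{tamed dimension-sparse compositions}. These are built from functions of few variables, and their partial compositions obey a common Lipschitz bound.

His main theorem says that this property passes from the convection field to the characteristic field $z$. It comes in three forms: for compositions \cite[Theorem 4.1]{D}, for DNNs \cite[Theorem 4.2]{D}, and for fields that are affine in the parameters \cite[Theorem 4.6]{D}. The last form, singled out in the introduction of \cite{D}, provides stable networks of accuracy $\e$ and size of order $d_y(e^{LT}/\e)^{m+1}\log^2(e^{LT}/\e)$. Here $T$ is the time horizon and $L$ the Lipschitz constant of the field.

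The proof in \cite{D} has several nested levels. Time is cut into slabs on which the Picard map contracts. On each slab this map is iterated, and in each iteration the integral is replaced by a quadrature. The integrands are replaced by compositions, and these by networks that emulate tensor product hat functions. Tolerances are balanced across the levels, and Lipschitz bounds are derived separately for the exact, the discrete and the neural iterates. The reason given in \cite[\S 6]{D} is that discretizing the differential equation directly would be more expensive.

\medskip\noindent
{\bf Objectives:} We show that the direct discretization is in fact cheaper, and that it leads to a short proof of all three forms of the theorem. In the affine case we obtain
\begin{equation}\label{intro}
\|z-\cN_\e\|_{L_\infty([0,T]\times D\times\cY)}\le\e,\qquad
\#\cN_\e\lesssim d_y\,m^2AT\Big(\frac{e^{LT}}{\e}\Big)^{m+1},
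\end{equation}
where $A$ bounds the field. The point is that taming is compatible with Euler steps $x\mapsto x+h\,b(x,y)$. However deep the composition $b$ is, its intermediate variables reach the output only through the factor $h$. A partial composition starting in the middle of a step therefore satisfies the same Lipschitz bound $1+hL$ as a whole step.

The same argument gives the error and complexity bounds for the solution in \cite[Theorem 4.7]{D}, and its membership in a compositional approximation class. A supplementary stability assertion in that result is obtained only under an additional hypothesis, for a reason explained in \S\ref{sec:outlook}.

The tools are known. Reading residual networks as Euler schemes goes back to \cite{E,HR}, and space-time error bounds for such networks appear in \cite{GHJZ,M}. Closest to the present argument are the works of M\"uller \cite{M} and of Kang and Gong \cite{KG}. M\"uller approximates the flow of a Lipschitz field in $\R^d$ with essentially $\e^{-(d+1)}$ neurons, and remarks that compositional fields could be treated in the same way. Kang and Gong apply Euler's method to fields given by a fixed compositional graph. Our networks for low-dimensional functions realize McShane's extension formula \cite{McS}, as in \cite[\S4.2]{JKW}. Substituting networks into a composition is also standard, see \cite{SH,R,D}. The use of time averages and of ramp functions in time is taken from \cite{D}. Our contribution is to show that these tools suffice for Dahmen's theorem, with taming at unbounded depth and with its explicit constants.

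\medskip\noindent
{\bf Layout:} We recall the framework of \cite{D} in \S\ref{sec:comp} and \S\ref{sec:transport}. The results are stated in \S\ref{sec:main}, discussed in \S\ref{sec:outlook}, and proved in \S\ref{sec:proofs}. No result of \cite{D} is used.

\paragraph{Notational Conventions:} Throughout, $|\cdot|$ is the maximum norm, $|g|_\Lip$ is the corresponding Lipschitz constant, and $\|g\|_\Lip:=\max\{\|g\|_\infty,|g|_\Lip\}$. We write $Q_r$ for the cube $[-r,r]^d$ of the appropriate dimension and $\sigma(t):=\max\{0,t\}$. A \emph{box} is a product of closed, possibly unbounded intervals. Unless stated otherwise, constants in $\lesssim$ depend only on $m$ and on the numbers $s,\kappa$ introduced below.

\section{Compositions}\label{sec:comp}

\subsection{Representations and Complexity}

A \emph{representation} $\bg=(g^1,\dots,g^\ell)$ of a map $G=g^\ell\circ\dots\circ g^1$ consists of Lipschitz \emph{factors} $g^j:D_{j-1}\to D_j$ between boxes. Its \emph{depth} is $\ell$. The \emph{cost} of a scalar component of a factor is the number of variables on which it depends, with the two exceptions made in \cite[\S2.1]{D}. A copy of an input variable costs $0$, and any other nonconstant multi-linear component, linear ones included, costs $1$.

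The representation is \emph{$s$-dimension-sparse}, briefly $s$-sparse, if no component costs more than $s$. Its \emph{complexity} $\fN(\bg)$ is the sum of all costs. The set of maps with an $s$-sparse representation of complexity at most $N$ is denoted by $\Co_{N,s}$.

As in \cite{D}, a DNN $\cN$ may contain ReLU layers, multi-linear layers and skip connections. Its size $\#\cN$ is the number of its nonzero coefficients. Copies are free, and constant or multi-linear components taken over from a representation of the data are charged their cost in that representation.

\subsection{Tamed Compositions and Approximation Classes}

We call the maps $g^\ell\circ\dots\circ g^j:D_{j-1}\to D_\ell$, $1\le j\le\ell$, the \emph{tails} of $\bg$. Let $\cL(\bg)$ be the largest of their Lipschitz constants, and put
$$
\cR^\circ(\bg):=\max_j\|g^j\|_\Lip,\qquad \cR(\bg):=\max\{1,\cR^\circ(\bg),\cL(\bg)\}.
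$$
The map $G$ itself counts as a tail, as required by \cite[(2.18)]{D}. The \emph{composition norm} $\trip{G}_{N,s}$ is the infimum of $\cR(\bg)$ over the $s$-sparse representations of $G$ with $\fN(\bg)\le N$.

A \emph{growth function} is a continuous, strictly increasing, unbounded function $\gamma:(0,\infty)\to(0,\infty)$. The class $\cA^{\gamma,s}$ consists of all $v$ for which
\begin{equation}\label{class}
\|v\|_{\cA^{\gamma,s}}:=\|v\|_\infty+\sup_{N\in\N}\ \inf_{G\in\Co_{N,s}}\big\{\gamma(N)\|v-G\|_\infty+\trip{G}_{N,s}\big\}
\end{equation}
is finite. Set $\nu(E):=\min\{r\ge1:\gamma(r)\ge E\}$. For $v\in\cA^{\gamma,s}$ and $E>0$ there is then a map $G$ with an $s$-sparse representation $\bg$ such that
\begin{equation}\label{use}
\fN(\bg)\le\lceil\nu(E)\rceil,\qquad \|v-G\|_\infty\le\|v\|_{\cA^{\gamma,s}}/E,\qquad \cR(\bg)\le\|v\|_{\cA^{\gamma,s}}.
\end{equation}
No minimizer is needed here: the term $\|v\|_\infty$ in \eqref{class} leaves room unless $v=0$, and that case is trivial. Letting $E\to\infty$ shows that $\|v\|_\Lip\le\|v\|_{\cA^{\gamma,s}}$.

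The two types of growth treated in \cite{D} are the following, with $\nu(E)$ given for $E\ge\gamma(1)$:
\begin{equation}\label{types}
\begin{array}{lll}
\text{(alg):}&\gamma(r)=C_ar^\alpha,&\nu(E)=(E/C_a)^{1/\alpha},\\[1mm]
\text{(exp):}&\gamma(r)=C_ee^{\alpha r},&\nu(E)=\alpha^{-1}\ln(E/C_e).
\end{array}
\end{equation}

\subsection{Implanting Networks}

The next two facts are standard. Their short proofs are included in Appendix A.

\begin{prop}\label{prop:net}
Let $Q\subset Q_r\subset\R^s$ be a box, let $g:Q\to\R$ be Lipschitz, and let $p\in\N$. There is a ReLU network $\tilde g:\R^s\to g(Q)$ of size at most $Csp^s$, with an absolute constant $C$, such that
$$
|\tilde g|_\Lip\le|g|_\Lip,\qquad \|g-\tilde g\|_{L_\infty(Q)}\le 2r|g|_\Lip/p .
$$
\end{prop}

\begin{lemma}\label{lem:implant}
Let $\bg$ be an $s$-sparse representation of $G$ with $D_0\subset Q_r$, $r\ge1$, $\fN(\bg)\le N$ and $\cR(\bg)\le R$. For each $p\in\N$ there is a DNN $\tilde G$ with
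$$
\|G-\tilde G\|_{L_\infty(D_0)}\le 2rR^3N/p,\qquad \#\tilde G\lesssim Np^s .
$$
It has an $s$-sparse representation $\tilde\bg$ of the same depth as $\bg$, with $\fN(\tilde\bg)\le N$ and $\cR^\circ(\tilde\bg)\le R$.
\end{lemma}

\section{Linear Parametric Transport Equations}\label{sec:transport}

\subsection{A Model Problem}

For parameters $y\in\cY:=[-1,1]^{d_y}$ consider
\begin{equation}\label{pde}
\partial_tu+a(t,x,y)\cdot\nabla_xu=f(t,x,y),\qquad u(0,x,y)=u_0(x,y),\qquad (t,x)\in[0,T]\times\R^m .
\end{equation}
We write $a(t):=a(t,\cdot,\cdot)$, and $a_I:=|I|^{-1}\int_Ia(t)\,dt$ for the average over an interval $I$. The field is continuous and, with the normalization of \cite{D}, satisfies
\begin{equation}\label{AL}
\|a(t)\|_\infty\le A,\qquad |a(t)|_\Lip\le L,\qquad 1\le A\le L .
\end{equation}
Characteristics are unbounded on $\R^m$, so their initial points have to be confined to a bounded set $D$, as in \cite[(1.1)]{D}. We take
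$$
D:=[-1,1]^m,\qquad T\ge1,\qquad \Omega:=[0,T]\times D\times\cY .
$$
For a larger cube, or for $T<1$, the same proofs apply. The bounds then acquire constant factors depending on the side length or on $1/T$.

\subsection{Dimension-Sparse Convection Fields}

There are two settings.

\smallskip\noindent
{\bf (S)} \emph{Sparse fields.} For some $s\ge m$ and some growth function $\gamma$,
$$
L=\|a\|:=\sup_{t\in[0,T]}\|a(t)\|_{\cA^{\gamma,s}}<\infty ,
$$
and one of the following conditions holds:
\begin{itemize}
\item[(A1)] $\|a(t)-a(t')\|_\infty\le L|t-t'|$ for all $t,t'$. In this case put $\kappa:=1$.
\item[(A2)] $\|a_I\|_{\cA^{\gamma,s}}\le\kappa L$ for some $\kappa\ge1$ and all intervals $I\subset[0,T]$.
\end{itemize}
In \cite{D}, condition (A2) is formulated with an unspecified constant and applied with $\kappa=1$. We keep track of $\kappa$.

\smallskip\noindent
{\bf (P)} \emph{Affine parameter dependence.} With weights $\omega_j\ge0$ of sum $|\omega|_1$,
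$$
a(t,x,y)=\sum_{j=1}^{d_y}\omega_jy_ja_j^\circ(t,x),\qquad \|a_j^\circ(t)\|_\infty\le A^\circ,\qquad |a_j^\circ(t)|_\Lip\le\Lambda .
$$
Here $A=|\omega|_1A^\circ\ge1$, $L=A+\Lambda|\omega|_1$ and $s=m$. Only continuity in time is assumed.

\subsection{Characteristics}

Let $z(\cdot,\tau;x,y)$ solve $\dot z=a(t,z,y)$ with value $x$ at time $\tau$. The \emph{characteristic field} is $z(t,x,y):=z(t,0;x,y)$. Integrating \eqref{pde} along characteristics gives
\begin{equation}\label{sol}
u(t,x,y)=u_0\big(z(0,t;x,y),y\big)+\int_0^tf\big(\tau,z(\tau,t;x,y),y\big)\,d\tau .
\end{equation}

\section{Main Results}\label{sec:main}

As in \cite{D}, time is a parameter in statements about composition norms and approximation classes, and these hold uniformly in $t\in[0,T]$. For the networks, $t$ is an input like $x$ and $y$.

\begin{theorem}\label{thm:comp}
Assume {\rm(S)}, and let $\tilde\gamma$ be the inverse of the function $E\mapsto ATE\,\nu(E)$. For every $N\in\N$ there is a map $Z_N$ with $Z_N(t)\in\Co_{N,s}$ and
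$$
\|z-Z_N\|_{L_\infty(\Omega)}\lesssim e^{\|a\|T}/\tilde\gamma(N),\qquad \trip{Z_N(t)}_{N,s}\le e^{\kappa\|a\|T}.
$$
Moreover, $z$ is Lipschitz on $\Omega$, and $\|z(t)\|_{\cA^{\tilde\gamma,s}}\lesssim e^{\kappa\|a\|T}$.
\end{theorem}

For the types \eqref{types} and large $r/(AT)$ one has, respectively,
$$
\tilde\gamma(r)=\Big(\frac{C_a^{1/\alpha}r}{AT}\Big)^{\frac{\alpha}{1+\alpha}},\qquad
\tilde\gamma(r)\eqsim\frac{\alpha r}{AT}\Big(\log\frac{\alpha r}{AT}\Big)^{-1}.
$$
Both exceed the growth functions of \cite[Theorem 4.1]{D} by a power of the logarithm.

\begin{theorem}\label{thm:dnn}
Assume {\rm(S)}. Let $\e>0$ and $E:=11\kappa^4e^{\|a\|T}/\e$. There is a DNN $\cN_\e$ with
$$
\|z-\cN_\e\|_{L_\infty(\Omega)}\le\e,\qquad \#\cN_\e\lesssim\phi(E):=AT\|a\|^{2s}\big(E\,\nu(E)\big)^{s+1}.
$$
For every $N\in\N$ there is a DNN of size at most $N$ with error $\lesssim e^{\|a\|T}/\phi^{-1}(N)$.
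\end{theorem}

For the types \eqref{types} and $E\ge\gamma(1)$ the bound reads
$$
\#\cN_\e\lesssim AT\|a\|^{2s}\begin{cases}
C_a^{-(1+s)/\alpha}\,E^{(1+s)(1+\alpha)/\alpha},&\text{(alg)},\\[1mm]
\alpha^{-(1+s)}\,E^{1+s}\,\ln^{1+s}(E/C_e),&\text{(exp)}.
\end{cases}
$$
For each such $\gamma$ this is the bound of \cite[Theorem 4.2]{D} with a factor $\log^2E$ removed. (The normalizing constant $C_a$ appears there with the power $-1/\alpha$.)

\begin{theorem}\label{thm:affine}
Assume {\rm(P)}. For every $\e>0$ there is a DNN $\cN_\e$ satisfying \eqref{intro}. For every $N\in\N$ there is a DNN $\cN_N$ of size at most $N$ with
$$
\|z-\cN_N\|_{L_\infty(\Omega)}\lesssim e^{LT}\Big(\frac{d_ym^2AT}{N}\Big)^{\frac1{m+1}},\qquad \trip{\cN_N(t)}_{N,m}\le e^{LT}.
$$
These networks are $A$-Lipschitz in $t$. Furthermore, $\|z(t)\|_{\cA^{\tilde\gamma,m}}\lesssim e^{LT}$ for $\tilde\gamma(r):=r/(d_yAT)$.
\end{theorem}

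This is \cite[Theorem 4.6]{D} without logarithms, and with $L$ itself in place of a larger constant in the exponent of the stability bound.

We turn to the solution, which we approximate on the larger set $\Omega':=[0,T]\times Q_{1+AT}\times\cY$.

\begin{theorem}\label{thm:sol}
Assume {\rm(P)} and $\gamma(r)\ge C_ar^\alpha$. Let $\mu\ge1$ bound $\|u_0\|_{\cA^{\gamma,m}}$, all $\|f(t)\|_{\cA^{\gamma,m}}$, and the Lipschitz constant of $f$ in $t$. The following holds with a constant $B=B(m,L,\mu,\gamma)$.
\begin{itemize}
\item[\rm(a)] For every $\e>0$ there is a DNN $\cN_{u,\e}$ with $\|u-\cN_{u,\e}\|_{L_\infty(\Omega')}\le\e$ and
$$
\#\cN_{u,\e}\le N_\e:=B\Big\{d_y\Big(\frac{e^{LT}}\e\Big)^{m+1}+\Big(\frac{e^{LT}}\e\Big)^{m+1+\frac{m+1}\alpha}\Big\}.
$$
\item[\rm(b)] For every $N\in\N$ there is a map $U_N$ with $U_N(t)\in\Co_{N,m}$ and
$$
\|u-U_N\|_{L_\infty(\Omega')}\le Be^{LT}(d_y/N)^{\frac\alpha{1+\alpha}},\qquad \trip{U_N(t)}_{N,m}\le6\mu e^{LT}.
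$$
In particular, $u(t)\in\cA^{\hat\gamma,m}$ for $\hat\gamma(r):=(r/d_y)^{\alpha/(1+\alpha)}$.
\item[\rm(c)] If the representations in \eqref{use} for $u_0$ and $f(t)$ can be chosen of depth at most $\ell$, then $\trip{\cN_{u,\e}(t)}_{N_\e,m}\le6\mu^\ell e^{LT}$.
\end{itemize}
If $u_0$ and $f$ vanish for $x\notin D$, then $\Omega'$ may be replaced by $[0,T]\times\R^m\times\cY$.
\end{theorem}

The size bound in \cite[Theorem 4.7]{D} has the exponent $m+1+\max\{1,(m+1)/\alpha\}$ and a squared logarithm. Thus (a) improves the exponent whenever $\alpha>m+1$.

\section{Comments and Outlook}\label{sec:outlook}

The two logarithms saved in Theorems \ref{thm:dnn} and \ref{thm:affine} have different origins. One discretized Picard iteration already needs as many evaluations of the field as the whole Euler scheme, and about $\log(e^{LT}/\e)$ iterations are performed in \cite{D}. The second logarithm comes from approximate multiplications, which McShane's formula does not need. The better exponent in Theorem \ref{thm:sol} arises because the source is accumulated along a single backward trajectory. In \cite{D} the characteristic is recomputed for each quadrature node.

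One assertion of \cite[Theorem 4.7]{D} is not recovered in full. It states that the solution \emph{networks} have composition norm $\lesssim\mu e^{LT}$, without a condition on depth. The argument given there takes for granted that the networks implanted into $u_0$ and $f$ have composition norms at most $\mu$. Implanting, however, controls the individual factors and not the tails, as is pointed out in \cite[Theorem 2.15 and Remark 4.4]{D}. Whenever that premise holds, Step 3 of \S\ref{ssec:sol} gives the asserted bound. Without it we prove only (b) and (c) of Theorem \ref{thm:sol}. We leave open whether tamed compositions of unbounded depth admit equally tame networks of the stated size. The question does not affect Theorems \ref{thm:comp}--\ref{thm:affine}.

\section{Proofs for \S\ref{sec:main}}\label{sec:proofs}

\subsection{The Euler Scheme}

Let $F:[0,T]\times\R^d\times\cY\to\R^d$ be continuous, bounded by $A$, and Lipschitz in the second argument with constant $L_F>0$. Divide $[0,T]$ into $n$ intervals $I_1,\dots,I_n$ of length $h=T/n$. Given maps $b_k$ that approximate the averages $F_{I_k}$, define
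\begin{equation}\label{euler}
x_0:=x,\qquad x_k:=x_{k-1}+h_k\,b_k(x_{k-1},y),\qquad Z(t,x,y):=x_n,
\end{equation}
with step sizes
$$
h_k=h_k(t):=\pm\big|I_k\cap[0,t]\big| .
$$
In the \emph{forward} scheme the intervals are numbered from left to right and the sign is $+$. Then $Z(\cdot,x,y)$ is the Euler polygon with slopes $b_k(x_{k-1},y)$. In the \emph{backward} scheme, needed only for Theorem \ref{thm:sol}, they are numbered from right to left and the sign is $-$.

Let $\zeta$ solve $\dot\zeta=F(\cdot,\zeta,y)$. The quantity to be approximated is $\zeta^*:=\zeta(t)$ with $\zeta(0)=x$ in the forward case, and $\zeta^*:=\zeta(0)$ with $\zeta(t)=x$ in the backward case.

\begin{lemma}[Accuracy]\label{lem:acc}
Put $r_k:=1+(k-1)hL_F$. If $|b_k-F_{I_k}|\le\delta L_Fr_k$ at the point $(x_{k-1},y)$ for every $k$, then
$$
|Z(t,x,y)-\zeta^*|\le(3Ah+2\delta)\,e^{L_FT}.
$$
\end{lemma}

The factor $r_k$ will pay for the growth of the region that the trajectories can reach.

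\begin{proof}
We suppress $y$ and put $q:=hL_F$. Let $z_0:=x$ and $z_k:=z_{k-1}\pm\int_{I_k\cap[0,t]}F(\tau,\zeta(\tau))\,d\tau$, so that $z_n=\zeta^*$. Consider the defects
$$
\Delta_k:=|z_k-z_{k-1}-h_kF_{I_k}(z_{k-1})| .
$$
If $h_k=0$, then $\Delta_k=0$. If $|h_k|=h$, then $z_{k-1}$ is the value of $\zeta$ at an endpoint of $I_k$, and
$$
\Delta_k\le\int_{I_k}|F(\tau,\zeta(\tau))-F(\tau,z_{k-1})|\,d\tau\le qAh .
$$
At most one index remains, and for it $\Delta_k\le2Ah$. The errors $e_k:=|x_k-z_k|$ satisfy
$$
e_0=0,\qquad e_k\le(1+q)e_{k-1}+\Delta_k+q\delta r_k .
$$
Since $\sum_{k\ge1}q(1+q)^{-k}=\sum_{k\ge1}(k-1)q^2(1+q)^{-k}=1$, it follows that
$$
e_n\le(1+q)^n\Big\{2Ah+\sum_{k\ge1}\frac{q(Ah+\delta r_k)}{(1+q)^k}\Big\}=(1+q)^n(3Ah+2\delta).
$$
Finally, $(1+q)^n\le e^{L_FT}$.
\end{proof}

\begin{lemma}[Complexity and taming]\label{lem:tame}
Let $r,M,\lambda\ge1$. Suppose that each $b_k$ has an $s$-sparse representation $\bg_k$ on $Q_{r+(k-1)hM}\times\cY$ whose last factor is bounded by $M$, and that
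$$
\fN(\bg_k)\le K,\qquad \cR^\circ(\bg_k)\le R,\qquad \cL(\bg_k)\le\lambda .
$$
Then $|x_k|\le r+khM$ for $x\in Q_r$. For each $t$, the maps $Z(t)$ and $(x,y)\mapsto(Z(t,x,y),y)$ have $s$-sparse representations $\bg$ on $Q_r\times\cY$ with
$$
\fN(\bg)\le n(K+d),\qquad \cR^\circ(\bg)\le\max\{R,r+MT\},\qquad \cL(\bg)\le e^{\lambda T}.
$$
If the $b_k$ are DNNs of size at most $S$, then $Z$ is a DNN in $(t,x,y)$ of size $\lesssim n(S+d)$.
\end{lemma}

\begin{proof}
With $\bg_k=(g^1,\dots,g^\ell)$, write step $k$ as the succession of the factors
\begin{align*}
(x,y)&\mapsto(x,y,g^1(x,y)),\\
(x,y,w)&\mapsto(x,y,g^j(w)),\qquad j=2,\dots,\ell,\\
(x,y,w)&\mapsto(x+h_kw,y).
\end{align*}
Here $x$ ranges over $Q_{r+(k-1)hM}$ and $w$ over the boxes of $\bg_k$, the last of which we intersect with $Q_M$. The step thus maps into $Q_{r+khM}\times\cY$, and it costs at most $K+d$. Its last factor has Lipschitz constant at most $1+h\le r+MT$. This proves the bounds on $x_k$, $\fN$ and $\cR^\circ$.

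Any tail of step $k$, including the whole step, has the value $(x+h_kH,y)$, where $H$ is either $w$ or the value of a tail of $\bg_k$. Its Lipschitz constant is therefore at most $1+h\lambda$. A tail of the entire scheme is a composition of at most $n$ such maps, so $\cL(\bg)\le(1+h\lambda)^n\le e^{\lambda T}$. To represent $Z(t)$, omit $y$ from the final output.

Finally, $h_k(t)=\pm(\sigma(t-t')-\sigma(t-t''))$ for $I_k=[t',t'']$. Hence the update in \eqref{euler} adds $\lesssim d$ coefficients to those of $b_k$.
\end{proof}

\begin{rem}\label{rem:invert}\rm
The constructions below depend on a resolution $E>0$, and we describe them for $E\ge1$. For $E<1$ we approximate $z$ by $x$ and $u$ by $0$. These choices cost nothing, have $\cR=1$, and have errors at most $AT\le e^{LT}/E$ and $\mu(1+T)\le\mu e^{LT}/E$, respectively.

To pass from $E$ to a budget $N$, suppose that the cost is at most $C\phi(E)$, where $C\ge1$ and $\phi(E)/E$ is positive, continuous and nondecreasing. Then $C\phi(E/C)\le\phi(E)$, so the choice $E:=\phi^{-1}(N)/C$ costs at most $N$.
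\end{rem}

In \S\ref{ssec:comp}--\S\ref{ssec:affine} we use the forward scheme with $F=a$, $L_F=L$, $r=1$ and
\begin{equation}\label{steps}
n:=\lceil ATE\rceil\le2ATE,\qquad\text{so that}\qquad Ah\le1/E .
\end{equation}
Only the choice of the $b_k$ varies.

\subsection{Proof of Theorem \ref{thm:comp}}\label{ssec:comp}

Put $K:=\lceil\nu(E)\rceil$. Under (A2), let $b_k$ be the approximation \eqref{use} to $a_{I_k}$. Under (A1), let it be the approximation to $a(\xi_k)$ for some $\xi_k\in I_k$, and note that $\|a(\xi_k)-a_{I_k}\|_\infty\le Lh\le L/E$. In both cases
\begin{equation}\label{bk}
\|b_k-a_{I_k}\|_\infty\le2\kappa L/E,\qquad \fN(\bg_k)\le K,\qquad \cR(\bg_k)\le\kappa L .
\end{equation}
Lemma \ref{lem:acc} with $\delta=2\kappa/E$ gives $\|z-Z\|_{L_\infty(\Omega)}\le7\kappa e^{LT}/E$. Lemma \ref{lem:tame} with $R=M=\lambda=\kappa L$ gives a representation of $Z(t)$ with
$$
\fN(\bg)\le n(K+m)\lesssim ATE\,\nu(E),\qquad \cR(\bg)\le\max\{1+\kappa LT,e^{\kappa LT}\}=e^{\kappa LT}.
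$$
Remark \ref{rem:invert} now yields $Z_N$. Inserting $Z_N(t)$ into \eqref{class} and using $|z|\le1+AT$ bounds $\|z(t)\|_{\cA^{\tilde\gamma,s}}$. The maps $Z$ are $\kappa L$-Lipschitz in $t$ and $e^{\kappa LT}$-Lipschitz in $(x,y)$, and so is their uniform limit $z$.\qed

\subsection{Proof of Theorem \ref{thm:dnn}}

Restrict the map $b_k$ from \eqref{bk} to $Q_{\kappa r_k}\times\cY$, and apply Lemma \ref{lem:implant} with $p:=\lceil L^2KE\rceil$. On this box the resulting network $\tilde b_k$ is bounded by $\kappa L$ and satisfies
$$
|\tilde b_k-a_{I_k}|\le\frac{2\kappa L}E+\frac{2\kappa r_k(\kappa L)^3K}p\le\frac{4\kappa^4}E\,Lr_k .
$$
Let $\cN_\e$ be the scheme \eqref{euler} with the $\tilde b_k$. Its iterates stay in these boxes, because inductively $|x_{k-1}|\le1+(k-1)h\kappa L\le\kappa r_k$. Lemmas \ref{lem:acc} and \ref{lem:tame} give
$$
\|z-\cN_\e\|_{L_\infty(\Omega)}\le\frac{11\kappa^4e^{LT}}E=\e,\qquad
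\#\cN_\e\lesssim nKp^s\lesssim ATL^{2s}\big(E\,\nu(E)\big)^{s+1}.
$$
The rate in terms of $N$ follows from Remark \ref{rem:invert}.\qed

\subsection{Proof of Theorem \ref{thm:affine}}\label{ssec:affine}

Replace $\omega_j$ by $\omega_j/|\omega|_1$ and $a_j^\circ$ by $|\omega|_1a_j^\circ$. This leaves $a$, $A$ and $L$ unchanged, so we may assume $|\omega|_1=1$, $A^\circ=A$ and $\Lambda=L-A$.

Consider any map of the form
\begin{equation}\label{block}
b(x,y)=\sum_{j=1}^{d_y}\omega_jy_jc_j(x),\qquad \|c_j\|_\infty\le A,\qquad |c_j|_\Lip\le L-A .
\end{equation}
It is $L$-Lipschitz, and it is the composition of
$$
g^1(x,y):=\big(2y,2c_1(x),\dots,2c_{d_y}(x)\big)\in Q_2\times Q_{2A},\qquad g^2(\eta,w):=\frac14\sum_{j=1}^{d_y}\omega_j\eta_jw_j .
$$
On $Q_2\times Q_{2A}$ we have $|g^2|\le A$ and $|g^2|_\Lip\le(A+1)/2\le L$. This representation is $m$-sparse and meets the hypotheses of Lemma \ref{lem:tame} with
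\begin{equation}\label{blockdata}
K\lesssim d_y,\qquad R=2L,\qquad M=A,\qquad \lambda=L .
\end{equation}
If all $b_k$ have the form \eqref{block}, then $Z$ is therefore $A$-Lipschitz in $t$, and $|x_{k-1}|\le r_k$. Moreover, $Z(t)$ has a representation with
\begin{equation}\label{afftame}
\fN(\bg)\lesssim d_yATE,\qquad \cR(\bg)\le\max\{2L,1+AT,e^{LT}\}=e^{LT}.
\end{equation}

First take $c_j:=(a_j^\circ)_{I_k}$, that is, $b_k=a_{I_k}$. By Lemma \ref{lem:acc} with $\delta=0$, the error is at most $3e^{LT}/E$. Together with \eqref{afftame} and Remark \ref{rem:invert}, this bounds $\|z(t)\|_{\cA^{\tilde\gamma,m}}$.

Next obtain $c_j$ by applying Proposition \ref{prop:net} to the $m$ components of $(a_j^\circ)_{I_k}$ on $Q_{r_k}$, with $p:=\lceil E\rceil$. Neither the sup norm nor the Lipschitz constant increases, so $b_k$ still has the form \eqref{block}. It is a DNN of size $\lesssim d_ym^2E^m$, and $|b_k-a_{I_k}|\le2Lr_k/E$ on $Q_{r_k}\times\cY$. The two lemmas give
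$$
\|z-Z\|_{L_\infty(\Omega)}\le7e^{LT}/E,\qquad \#Z\lesssim d_ym^2AT\,E^{m+1}.
$$
The choice $E=7e^{LT}/\e$ proves \eqref{intro}. The size bound also dominates the complexity in \eqref{afftame}. Remark \ref{rem:invert} therefore yields $\cN_N$ together with the bound on its composition norm.\qed

\subsection{Proof of Theorem \ref{thm:sol}}\label{ssec:sol}

In this proof $B$ denotes constants depending only on $m,L,\mu,\gamma$.

\medskip\noindent
\emph{Step 1 -- Construction.} Adjoin a scalar state $v$ and consider on $\R^{m+1}$ the field
$$
F(t,(x,v),y):=\Big(a(t,x,y),\,-\frac{f(t,x,y)}{2\mu}\Big).
$$
It is bounded by $A$. Its Lipschitz constant in $(x,v)$ is at most $\max\{L-A,\frac12\}\le L_F:=L-\frac12$. Let $(X,V)$ be the value at time $0$ of the trajectory that passes through $(x,0)$ at time $t$. By \eqref{sol},
$$
u(t,x,y)=u_0(X,y)+2\mu V .
$$

Put $n:=\lceil E\rceil$, $K:=\lceil\nu(E)\rceil\le BE^{1/\alpha}$ and $\varrho:=1+2AT$. Let $a_k$ be the network \eqref{block} for $a_{I_k}$, now built on $Q_\varrho$ with $p=\lceil E\rceil$. Let $G_0$ and $f_k$ be the approximations \eqref{use} to $u_0$ and to $f(\xi_k)$, where $\xi_k\in I_k$. Run the backward scheme from $(x,0)\in Q_{1+AT}$ with $b_k:=(a_k,-f_k/(2\mu))$. Call the result $(\tilde X,\tilde V)$, and put
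$$
U(t,x,y):=G_0(\tilde X,y)+2\mu\tilde V .
$$
Define a DNN $\tilde U$ in the same way, after replacing $G_0$ and the $f_k$ by the networks of Lemma \ref{lem:implant} on $Q_\varrho\times\cY$, with $p=\lceil KE\rceil$. In both versions $|b_k|\le A$, so all iterates stay in $Q_\varrho$.

\medskip\noindent
\emph{Step 2 -- Accuracy and size.} We have $h\le T/E$ and $\varrho\le3LT$. In both versions, $b_k$ therefore differs from $F_{I_k}$, and $G_0$ from $u_0$, by at most $BT/E$ on $Q_\varrho\times\cY$. Since $u_0$ is $\mu$-Lipschitz, Lemma \ref{lem:acc} gives
$$
|u-U|+|u-\tilde U|\le BT\,e^{(L-1/2)T}/E\le Be^{LT}/E\qquad\text{on }\Omega' .
$$
By Lemmas \ref{lem:implant} and \ref{lem:tame},
$$
\#\tilde U\lesssim n\big(d_yE^m+K(KE)^m\big)\le B\big(d_yE^{m+1}+E^{(m+1)(1+1/\alpha)}\big).
$$
Taking $E=Be^{LT}/\e$ proves (a).

\medskip\noindent
\emph{Step 3 -- Stability.} Append the factor $w\mapsto-w/(2\mu)$, on $[-\mu,\mu]$, to the representation of $f_k$. The tails of the result are $\frac12$-Lipschitz. Run it side by side with the representation of $a_k$, padding the shorter of the two with copies. As we work with the maximum norm, \eqref{blockdata} shows that Lemma \ref{lem:tame} applies with $r=1+AT$, $R=\max\{2L,\mu\}$, $M=A$ and $\lambda=L$.

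To obtain $U(t)$, append the factors of $G_0$, copying $v$ alongside, and then $(w,v)\mapsto w+2\mu v$. The appended part has $3\mu$-Lipschitz tails and factors of norm at most $3\mu\varrho$. Hence $U(t)$ has an $m$-sparse representation with
$$
\fN(\bg)\lesssim n(d_y+K)\le B\big(d_yE+E^{1+1/\alpha}\big),\qquad \cR(\bg)\le3\mu\max\{\varrho,e^{LT}\}\le6\mu e^{LT}.
$$
Remark \ref{rem:invert} with $\phi(E)=d_yE^{1+1/\alpha}$ proves (b).

The factor $2\mu$ only rescales $v$ and does not affect the function $\tilde U$. The argument just given therefore applies to $\tilde U$, with $\mu$ replaced by any bound for $\cR$ on the implanted representations of $G_0$ and the $f_k$. Their factors have norms at most $\mu$, so $\mu^\ell$ is such a bound when the depth is at most $\ell$. This proves (c).

Finally, suppose that $u_0$ and $f$ vanish for $x\notin D$. Then $u$ vanishes for $|x|\ge1+AT$. Hence $u(t,x,y)=u(t,\pi(x),y)$, where $\pi$ is the componentwise truncation to $Q_{1+AT}$. The map $\pi$ is a $1$-sparse, $1$-Lipschitz ReLU network of size $\lesssim m$. Composing the approximants with $\pi$ extends all estimates to $x\in\R^m$.\qed

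\section*{Appendix A}

\paragraph{Proof of Proposition \ref{prop:net}.}
Let $\lambda:=|g|_\Lip$. Divide each side of $Q$ into $p$ equal parts, let $P$ be the set of cell centers, and put
$$
\tilde g(w):=\min\Big\{\max_Qg,\ \min_{c\in P}\big(g(c)+\lambda|w-c|\big)\Big\}.
$$
This function is $\lambda$-Lipschitz and takes values in $[\min_Qg,\max_Qg]=g(Q)$. For $w\in Q$ and every $c\in P$,
$$
g(w)\le g(c)+\lambda|w-c|\le g(w)+2\lambda|w-c| .
$$
Some $c$ has $|w-c|\le r/p$, which gives the error bound. The formula for $\tilde g$ involves $O(sp^s)$ affine operations and binary maxima or minima. Each of them is a ReLU network of fixed size, because $\max\{\xi,\eta\}=\xi+\sigma(\eta-\xi)$ and $\min\{\xi,\eta\}=\xi-\sigma(\xi-\eta)$.\qed

\paragraph{Proof of Lemma \ref{lem:implant}.}
Intersect the boxes $D_j$, $j\ge1$, with $Q_R$. All boxes then lie in $Q_{rR}$. Keep the copies and the constant and multi-linear components. At most $N$ components remain, each depending on at most $s$ variables. Replace them by the networks of Proposition \ref{prop:net}, which gives the size bound.

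The new factors $\tilde g^j$ still map $D_{j-1}$ into $D_j$ and have norms at most $R$. They satisfy $\|g^j-\tilde g^j\|_\infty\le2rR^2/p$. The maps
$$
H_j:=g^\ell\circ\dots\circ g^{j+1}\circ\tilde g^j\circ\dots\circ\tilde g^1
$$
lead from $H_0=G$ to $H_\ell=:\tilde G$. The tails of $\bg$ are $R$-Lipschitz, so $\|H_j-H_{j-1}\|_\infty\le R\|g^j-\tilde g^j\|_\infty$. At most $N$ of these differences are nonzero, and summing them gives the error bound.\qed

\end{document}
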